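\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cum}{cum}

\title{\bf Extensive-Rank Matrix Factorization with a Symmetric Factor\\ Beyond the Low-Degree Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the factors of $S=\sqrt\kappa XY+W\in\R^{N\times M}$. Here $X$ is symmetric and rotation invariant, $Y$ has i.i.d.\ standardized sub-Gaussian entries with nonzero fourth cumulant, $W$ is Gaussian noise, and $\kappa>0$ is fixed. When the prior of $X$ is even, as for the Gaussian orthogonal ensemble (GOE), the optimal rotation invariant estimators return zero. We give a polynomial-time spectral algorithm that recovers $X$, up to one global sign, from $M=N^{5/3+\eps}$ columns. It requires that $X$ be bounded and that the eigenvalues of $X^2$ be regularly spread over some interval. It also estimates $Y$, up to the same sign, as accurately as the best linear estimator that knows $X$. For a GOE factor and a symmetric law for the entries of $Y$, we then prove that polynomials of degree $N^{c\eps}$ estimate $X\otimes X$ asymptotically no better than zero when $M\le N^{2-\eps}$. Thus the low-degree method wrongly predicts that this noisy estimation problem is hard, over a polynomially wide range of sample sizes.
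\end{abstract}

\section{Introduction}
In matrix factorization (MF) one observes a noisy product $S=\sqrt\kappa XY+W$ and wants the two factors. When the entries of $Y$ are independent and non-Gaussian, this is the model of dictionary learning and of independent component analysis (ICA). Little is known about what efficient algorithms can achieve when the rank is comparable to the dimension.

Pourkamali and Macris \cite{PM} proposed taking $X$ symmetric and rotation invariant. They derived rotation invariant estimators (RIEs) for both factors, and suggested using them to initialize algorithms that exploit a sparse prior on $Y$. Their estimators rely on an asymmetry of the spectrum of $X$, and vanish for the most basic prior, a GOE matrix. Yet when $Y$ is non-Gaussian, the symmetry $(X,Y)\mapsto(-X,-Y)$ of an even prior only rules out recovering one global sign. This leads to the question studied here. How many columns does an efficient algorithm need in order to factorize $S$, and does the symmetry of $X$ help when its spectrum provides no starting point?

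The benchmark is $M\approx N^2$, which is regarded as the computational threshold of ICA with a general mixing matrix \cite{AY,RBG}. Let the entries of $Y$ be i.i.d., standardized and sub-Gaussian with nonzero fourth cumulant, let $W$ be Gaussian, and fix $\kappa>0$. We prove the following.
\begin{enumerate}
\item If $X$ is bounded and the spectrum of $X^2$ is regular on some interval, a polynomial-time algorithm recovers $\pm X$ from $N^{5/3+\eps}$ columns (Theorem~\ref{thm:alg}). This covers the GOE.
\item If $X$ is GOE and the entries of $Y$ have a symmetric law, polynomial estimators of degree $N^{c\eps}$ have asymptotically trivial error for all $M\le N^{2-\eps}$ (Theorem~\ref{thm:low}).
\item If $X$ is bounded and its limiting spectrum has a nonzero odd moment, the last step of our algorithm, started from an RIE, needs only $M\gg N$ (Proposition~\ref{prop:odd}).
\end{enumerate}

The first two results have a consequence beyond MF. A lower bound against polynomials of degree $N^{\Omega(1)}$ is normally read as evidence that a problem needs time $\exp(N^{\Omega(1)})$. For $M=N^\gamma$ with $5/3<\gamma<2$, that conclusion is false in this model. The failure persists under Gaussian noise of any fixed strength, and the algorithm uses only empirical moments and eigendecompositions.

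The reason is that $X$ commutes with the covariance $\kappa X^2+I$ of the columns of $S$. The sample covariance resolves about $M/N$ spectral windows of this matrix, and $X$ nearly preserves each of them. An eigendecomposition gives access to all these windows at once. A polynomial of degree $D$, in contrast, cannot distinguish the spectrum of $X$ from one with only $D^{O(1)}$ distinct eigenvalues.

\subsection{Related literature and discussion}
RIEs for extensive-rank denoising were developed in \cite{BABP}, and mean-field theories of factorization in \cite{KKMSZ,MKMZ,BCKO}. Recent works combine spectral and entrywise denoisers \cite{He,YD}. These papers concern proportional dimensions. We let $M$ grow faster than $N$ and ask for a vanishing error.

For ICA, Auddy and Yuan \cite{AY} give efficient estimators with a quadratic number of samples, and a matching low-degree lower bound over a class of source distributions. An earlier paper \cite{VX} states a nearly linear sample bound for a Fourier method. That statement is in tension with \cite{AY}, and we have not been able to verify it: as we understand the method, it divides by an empirical characteristic function at frequencies where the true one is superpolynomially small. None of our theorems depends on this point.

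The low-degree method \cite{Hop} was adapted to estimation by Schramm and Wein \cite{SW}. It agrees with message passing in rank-one models \cite{MW,FJSW}, and Semerjian \cite{Sem} used it to study the optimality of RIEs. Known exceptions include lattice algorithms for essentially noiseless problems \cite{ZSWB}, reconstruction on trees \cite{KM}, and constructions from codes \cite{HW,BHJK}. Closest to our result is a construction in \cite{BHJK} of two matrix ensembles which the top eigenvalue separates but low-degree polynomials do not. Our example is a standard statistical model, and the gap is a power of $N$ in the sample size. It concerns estimation, so it does not address the formal testing conjecture of \cite{Hop}.

Several ingredients come from earlier work. Contracting the fourth cumulant against test matrices is classical \cite{CaS}, and our last step is a FastICA iteration \cite{HO}. The reweighted spectral step is modelled on the algorithm of \cite{HSSS} for a sparse vector planted in a subspace. Cauchy windows were used to align perturbed eigenbases in graph matching \cite{FMWX}. Lemma~\ref{lem:res} is a perturbative anisotropic local law (compare \cite{KY}), and starts from a relative perturbation bound as in \cite{JW}. The lower bound uses tools from \cite{SW,CSn,MS}.

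\subsection{Organization and notations}
Section~\ref{sec:model} defines the model, and section~\ref{sec:results} gives the algorithm and the theorems. The proofs occupy sections~\ref{sec:upper} and~\ref{sec:lower}. General tools are collected in the appendix.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest modulus of an entry. We write $\|\cdot\|_\F$ for the Euclidean norm of a matrix or tensor and $|\cdot|$ for that of a vector. For an $N\times N$ matrix, $\tr A=N^{-1}\Tr A$, $A^\circ=A-(\tr A)I$ and $|A|=(A^*A)^{1/2}$. The columns of $X$ are $x_1,\dots,x_N$. Joint cumulants of tensors, written $\cum$, are taken entry by entry.

We write $\xi\prec\phi$, or $\xi=O_\prec(\phi)$, if $\mathbb P(|\xi|>N^\delta\phi)\le N^{-q}$ for all fixed $\delta,q>0$ and large $N$. These bounds are uniform in all indices. The variables to which we apply them have $L^p$ norms at most $C_pN^C$. Hence the bounds pass to moments, and truncation on the exceptional events has a negligible effect on expectations.

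\section{Matrix factorization model and polynomial estimators}\label{sec:model}
\subsection{Matrix factorization model}
The data matrix is
\begin{equation}\label{eq:model}
S=\sqrt\kappa\,XY+W\in\R^{N\times M},\qquad X=O\Lambda O^\top .
\end{equation}
Here $O$ is Haar orthogonal, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$, and $W$ has i.i.d.\ standard Gaussian entries. The matrices $O,\Lambda,Y,W$ are independent, and $\kappa>0$ is fixed. Our $S,Y,W$ are $\sqrt N$ times those of \cite{PM}.

\begin{assumption}\label{as:Y}
The entries of $Y$ are i.i.d.\ with a fixed sub-Gaussian law $P$ of mean $0$ and variance $1$. Its cumulants $c_p$ satisfy $c_4\ne0$.
\end{assumption}

\begin{assumption}\label{as:X}
There are a constant $C_0$ and a compact interval $J\subset(0,\infty)$ of positive length such that the following holds with probability $1-o(1)$. We have $\|X\|\le C_0$, and every interval $I\subset J$ of length $|I|\ge N^{-2/3}$ contains between $N|I|/C_0$ and $C_0N|I|$ eigenvalues of $\kappa X^2$.
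\end{assumption}

The statistician knows $\kappa$, $c_4$ and $J$. We normalize the GOE to have off-diagonal variance $1/N$. It satisfies Assumption~\ref{as:X} by eigenvalue rigidity (appendix~\ref{app:tools}). So do i.i.d.\ eigenvalues with a continuous, compactly supported density, by the Chernoff bound.

\begin{remark}
Some non-Gaussianity is necessary. If $Y$ is Gaussian, the law of $S$ given $X$ depends only on $X^2$, so the likelihood is blind to the signs of all $N$ eigenvalues.
\end{remark}

\subsection{Polynomial estimators}
For an even prior on $X$ and a symmetric $P$, the target of estimation must be insensitive to the global sign. We use $X\otimes X$, and also the case $p=4$ of
\[
T_p=\sum_{i=1}^N x_i^{\otimes p}.
\]
The target $T_4$ also forgets the order and the individual signs of the columns. For $t\in\{X\otimes X,\,T_4\}$ define
\[
\mathrm{MMSE}_{\le D}(t)=\inf_{f}\frac{\E\|t-f(S)\|_\F^2}{\E\|t\|_\F^2},
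\]
where each entry of $f$ is a polynomial of degree at most $D$ in the entries of $S$. The estimator $f=0$ gives the value $1$.

\section{Algorithmic estimators for the matrix factors}\label{sec:results}
\subsection{Preliminaries on empirical cumulants}
Let $m=\lfloor M/5\rfloor$, and take three disjoint batches of $m$, $2m$ and $2m$ columns of $S$. The first batch gives $\hat\Sigma=m^{-1}\sum_j s_js_j^\top$. Pair the columns of the second batch into complex vectors $\zeta_j=s_j+\ii s_j'$, and put
\[
\hat T=\frac1{2c_4m}\sum_{j=1}^m\mathrm{Re}\,\zeta_j^{\otimes4}.
\]
The third batch gives $\hat T'$ in the same way. For independent $y,y'\sim P$, the variable $y+\ii y'$ has zero first and second moments and fourth moment $2c_4$. For the Gaussian noise all three vanish. Therefore
\begin{equation}\label{eq:unbiased}
\E[\zeta_j\zeta_j^\top\mid X]=0,\qquad \E[\hat T\mid X]=\kappa^2T_4 .
\end{equation}

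\subsection{Explicit estimators for $X$ and $Y$}
Put $\eta=N^{-2/3}$. Let $E_1,\dots,E_B$ be a maximal grid of spacing $\eta$ in the middle half of the interval $1+J$, so that $B\asymp1/\eta$.
\begin{enumerate}
\item Form the spectral windows, and a positive semidefinite operator $\Pi$ on $\R^{N\times N}$:
\[
\hat F_b=\eta^2\big((\hat\Sigma-E_b)^2+\eta^2\big)^{-1},\qquad \Pi(A)=\sum_b\hat F_bA\hat F_b .
\]
\item For each $i\le N$, form the test matrix
\[
H_i=N\sum_b(\hat F_b^\circ)_{ii}\,(\hat F_b-\gamma_bI),\qquad \gamma_b=\frac{\tr((\hat\Sigma-I)\hat F_b)}{\tr(\hat\Sigma-I)} .
\]
Contract two indices of $\hat T$ with $H_i$ to obtain an $N\times N$ matrix $K_i$.
\item Let $\mathcal L$ be the operator on $\R^{N\times N}$ that multiplies the $i$-th column by $K_i$ for every $i$. Compute a unit eigenvector $\hat v$ for the largest eigenvalue of $\mathcal M=\Pi^{1/2}\mathcal L\,\Pi^{1/2}$. Set $A=\sqrt N\,\Pi^{1/2}(\hat v)$.
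\item For each column $a_i$ of $A$, compute $\tilde x_i=\hat T'(a_i,a_i,a_i,\cdot)$ and rescale it to length $\hat\sigma=((\tr\hat\Sigma-1)_+/\kappa)^{1/2}$. Let $\hat X$ be the symmetric part of the matrix with these columns. Set $\hat Y=\sqrt\kappa\hat X(I+\kappa\hat X^2)^{-1}S$.
\end{enumerate}
The only operations besides arithmetic are square roots and eigendecompositions of symmetric matrices of size $N$ and $N^2$. The running time is polynomial in $N$ and $M$.

Steps 2 and 3 use the symmetry of $X$ in different ways. Since $x_i=Xe_i$, the way the unknown vector $x_i$ spreads its mass over the windows can be read from the known vector $e_i$. The matrix $H_i$ tests for this profile, so the mean of $K_i$ is close to a multiple of $x_ix_i^\top$. At $M\approx N^{5/3}$ the noise in $K_i$ is still about $N^{1/3}$ times too large. Step 3 removes this factor by searching for all columns together, among matrices that nearly preserve the windows.

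\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{as:Y} and~\ref{as:X} hold. Fix $\eps\in(0,1/3]$, and let $N^{5/3+\eps}\le M\le N^2$. With probability $1-o(1)$ there is a sign $\varsigma\in\{\pm1\}$ such that
\[
\frac1N\|\hat X-\varsigma X\|_\F^2\le N^{-\eps/2},\qquad
\frac1{NM}\|\hat Y-\varsigma Y\|_\F^2=\tr(I+\kappa X^2)^{-1}+o(1).
\]
\end{theorem}
The second expression is the error of the best linear estimator of $Y$ when $X$ is known. If the spectrum is asymmetric, an RIE can replace steps 1--3.

\begin{proposition}\label{prop:odd}
Let Assumption~\ref{as:Y} hold. Suppose that $\|X\|\le C_0$ with probability $1-o(1)$, and that $\tr X^{2r+1}\to\mu\neq0$ in probability for some integer $r\ge0$. Run step 4 with $A=\mathrm{sign}(\mu)(\hat\Sigma-I)^r$. For $M\ge5N$,
\[
\E\min\{1,\;N^{-1}\|\hat X-X\|_\F^2\}\le CN/M+o(1),
\]
where $C$ depends only on $P,\kappa,C_0,r,\mu$.
\end{proposition}

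\subsection{Comparison with polynomial estimators}
\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $X$ be GOE, let $P$ be a symmetric sub-Gaussian law of variance $1$, and fix $\kappa>0$ and $\eps\in(0,1)$. If $M\le N^{2-\eps}$ and $D\le N^{c\eps}$, then
\[
\mathrm{MMSE}_{\le D}(X\otimes X)\to1\qquad\text{and}\qquad \mathrm{MMSE}_{\le D}(T_4)\to1 .
\]
\end{theorem}

\begin{corollary}
Let $X$ be GOE and let $P$ be a symmetric law satisfying Assumption~\ref{as:Y}. Fix $\kappa>0$ and $\gamma\in(5/3,2)$, and let $M=\lfloor N^\gamma\rfloor$. The polynomial-time estimator $\hat X\otimes\hat X$ of $X\otimes X$ has normalized mean square error tending to $0$. The best polynomial estimator of degree at most $N^{c(2-\gamma)}$ has normalized mean square error tending to $1$.
\end{corollary}
\begin{proof}
The variables $\|X\|_\F^2/N$ and $\|\hat X\|_\F^2/N\le\tr\hat\Sigma/\kappa$ have bounded moments of every order. So Theorem~\ref{thm:alg} gives convergence in mean square. The second claim is Theorem~\ref{thm:low}.
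\end{proof}

\begin{remark}
The proof needs $M\gg N/\eta$ to estimate the windows and $M\gg N^3\eta^2$ to control the noise in step 3. These conditions meet at $M=N^{5/3}$. We do not prove that this exponent is optimal among efficient algorithms.
\end{remark}

\section{Derivation of the recovery guarantees}\label{sec:upper}
We absorb $\sqrt\kappa$ into $X$, so that $\kappa=1$ and the columns of $S$ have covariance $\Sigma=X^2+I$. Until section~\ref{sec:refine} we work under the hypotheses of Theorem~\ref{thm:alg}, and condition on a $\Lambda$ with the properties in Assumption~\ref{as:X}. Put
\[
\psi=\sqrt{\frac N{m\eta}}=\sqrt{\frac{N^3\eta^2}m},\qquad \rho=\sqrt{\frac\eta N}.
\]
Then $N^{-1/6}\le\psi\le CN^{-\eps/2}$ and $\psi\rho=m^{-1/2}$.

Let $z_b=E_b+\ii\eta$ and $G_b=(\Sigma-z_b)^{-1}$. The population window $F_b=\eta\,\mathrm{Im}\,G_b$ is a function $f_b(X)$ with $0\le f_b\le1$. Summing over the grid gives
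\begin{equation}\label{eq:grid}
\sum_bF_b\preceq CI,\qquad \sum_b\hat F_b\preceq CI,\qquad \eta\sum_b|G_b|\preceq C\log N\cdot I .
\end{equation}
In particular $\|\Pi\|\le C$. The eigenvalue counts in Assumption~\ref{as:X} give
\begin{equation}\label{eq:counts}
\tr F_b\le C\eta,\qquad \tr|G_b|\le C\log N,\qquad \theta:=\sum_b\tr(X^2F_b^2)\in[1/C,C].
\end{equation}
For any deterministic complex function $h$ we have
\begin{equation}\label{eq:haar}
\|h(X)^\circ\|_{\max}\prec\|h(X)\|_\F/N .
\end{equation}
For diagonal entries, write a row of $O$ as $g/|g|$ with $g$ Gaussian, and apply the Hanson--Wright inequality to $g^\top h(\Lambda)^\circ g$. Off-diagonal entries follow by polarization. In particular the entries of $F_b^\circ$ and $(X^2F_b)^\circ$ are $O_\prec(\rho)$. Also $O_{i\alpha}^2\prec1/N$, so $|G_b|_{ii}\prec1$.

\subsection{Resolvent relation}
The error $\|\hat\Sigma-\Sigma\|$ is of order $\sqrt{N/m}$, which is far larger than $\eta$. The windows are nevertheless accurate.

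\begin{lemma}\label{lem:res}
Let $\Delta_b=\hat F_b-F_b$. Then:
\begin{enumerate}
\item[(a)] $(\hat F_b)_{ii}\prec\eta$, and hence $\tr\hat F_b\prec\eta$;
\item[(b)] $\|\Pi(X)-X\sum_bF_b^2\|\prec\psi$;
\item[(c)] $\|\Delta_b^\circ\|_{\max}+\|(X\Delta_bX)^\circ\|_{\max}\prec\psi\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $b$ and omit it from the notation. Expectations in this proof are conditional on $X$. Define
\[
Q=|G|^{1/2},\quad \xi_j=Qs_j,\quad \mathcal C=Q\Sigma Q,\quad \mathcal E=\frac1m\sum_j\xi_j\xi_j^\top-\mathcal C,\quad \Theta=Q(\Sigma-z)Q .
\]
The matrix $\Theta$ is unitary, and $\hat G:=(\hat\Sigma-z)^{-1}=QRQ$ with $R=(\Theta+\mathcal E)^{-1}$. We have $\|Q\|^2\le1/\eta$, $\|\mathcal C\|\le C/\eta$, $\Tr\mathcal C\le CN\log N$ and $|\xi_j|^2\prec N$. The matrix Bernstein inequality gives
\[
\|\mathcal E\|\prec\sqrt{N/(m\eta)}+N/m\le2\psi .
\]
So $\|R-\Theta^{-1}\|\prec\psi$, and $\|R\|\le2$ outside an event of superpolynomially small probability. The bound $\|R\|\le C/\eta$ always holds.

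When $\|R\|\le2$ we have $\hat F=\eta\,Q(\mathrm{Im}\,R)Q\preceq2\eta|G|$, which gives (a). Next, $\Delta=\eta\,Q\,\mathrm{Im}(R-\Theta^{-1})\,Q$, so $\Delta^2\preceq\|R-\Theta^{-1}\|^2\,\eta|G|$. By \eqref{eq:grid}, $\|\sum_b\Delta_b^2\|\prec\psi^2$. The difference in (b) equals $\sum_b(\Delta_bX\hat F_b+F_bX\Delta_b)$. Thus (b) follows from the operator Cauchy--Schwarz inequality and \eqref{eq:grid}.

For (c), put $\nu=1/(\eta\sqrt m)\le1$ and let $u,v$ be fixed complex unit vectors. Let $R_j=(\Theta+\mathcal E-\xi_j\xi_j^\top/m)^{-1}$. It is independent of $\xi_j$ and satisfies the same norm bounds as $R$. With $\beta_j=(1+\xi_j^\top R_j\xi_j/m)^{-1}=1+O_\prec(N/m)$,
\[
R\xi_j=\beta_jR_j\xi_j,\qquad u^\top(R-R_j)v=-\frac{\beta_j}m(u^\top R_j\xi_j)(\xi_j^\top R_jv)\prec\frac1{m\eta}.
\]
Reveal the samples one at a time. The $j$-th martingale increment of $u^\top Rv$ equals that of $u^\top(R-R_j)v$, so Burkholder's inequality gives
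\begin{equation}\label{eq:fluct}
u^\top(R-\E R)v\prec\nu .
\end{equation}
The same bound holds for $R_1$.

We now compute $\E R$. Applying \eqref{eq:fluct} to the eigenvectors of $\mathcal C$ shows that $\Tr(R_1\mathcal C)$ is within $O_\prec(N\nu)=O_\prec(\psi\sqrt{N/\eta})$ of its mean. By Hanson--Wright,
\[
\xi_1^\top R_1\xi_1-\Tr(R_1\mathcal C)\prec\|QR_1Q\|_\F\prec\sqrt{N/\eta}.
\]
Hence $\beta_1=a+O_\prec(m^{-1}\sqrt{N/\eta})$, where $a=(1+\E\Tr(R_1\mathcal C)/m)^{-1}$ satisfies $|a-1|\le CN\log N/m$. Taking expectations in $R(\Theta+\mathcal E)=I$ gives
\[
\E R\,(\Theta-\mathcal C)+\E[\beta_1R_1\xi_1\xi_1^\top]=I .
\]
Test this identity against $u$ and $v$. Replacing $\beta_1$ by $a$ costs $O_\prec(m^{-1}\eta^{-1}\sqrt{N/\eta})=O_\prec(\psi\nu)$ and turns the second term into $a\,\E R_1\,\mathcal C$. Replacing $\E R_1$ by $\E R$ then costs $O_\prec(m^{-1}\eta^{-2})=O_\prec(\nu^2)$. These bounds on expectations are uniform in $u,v$, so they hold in operator norm. Since $\|(a-1)\mathcal C\|\le C\psi^2\log N=o(1)$, we obtain
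\[
\big\|\E R-(\Theta+(a-1)\mathcal C)^{-1}\big\|\prec\nu .
\]
Note that $Q(\Theta+(a-1)\mathcal C)^{-1}Q=(a\Sigma-z)^{-1}=:\tilde G$, and that $|Qe_i|,|Qx_i|\prec1$. Together with \eqref{eq:fluct}, this shows that all entries of $\eta(\hat G-\tilde G)$ and $\eta X(\hat G-\tilde G)X$ are $O_\prec(\eta\nu)=O_\prec(\psi\rho)$.

Finally, $\tilde G-G=\sum_{r\ge1}(1-a)^r\Sigma^rG^{r+1}$. The scalar $a$ may depend on $O$, but each $\Sigma^rG^{r+1}$ is a deterministic function of $X$, with Frobenius norm at most $(C/\eta)^r\sqrt{N/\eta}$. Apply \eqref{eq:haar} for $r\le N$ and bound the remaining terms in operator norm. This gives $\eta\|(\tilde G-G)^\circ\|_{\max}\prec\psi^2\rho$, and likewise for $X(\tilde G-G)X$. Taking imaginary parts proves (c).
\end{proof}

\subsection{Overlaps}
\begin{lemma}\label{lem:over}
We have $\|H_i\|_\F\prec N\sqrt\eta$ and
\[
x_l^\top H_ix_l=2\theta\,\delta_{il}+O_\prec(\psi).
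\]
Moreover, the matrix $\Gamma_{il}=\sum_b(\hat F_b)_{il}(X\hat F_bX)_{il}$ satisfies $\|\Gamma-\theta\,\mathbf 1\mathbf 1^\top/N\|\prec\psi$.
\end{lemma}
\begin{proof}
We first prove, for the population windows,
\begin{align}
N\sum_b(F_b^\circ)_{ii}\,(X^2F_b)^\circ_{ll}&=2\theta\,\delta_{il}+O_\prec(\sqrt\eta),\label{eq:q1}\\
N\sum_b(F_b)_{il}\,(X^2F_b)_{il}&=\theta+O_\prec(\sqrt\eta)\qquad(i\ne l).\label{eq:q2}
\end{align}
By Gram--Schmidt, two distinct rows of $\sqrt N O$ can be written as $(1+\epsilon_1)g$ and $(1+\epsilon_2)g'+\epsilon_3g$. Here $g,g'$ are independent standard Gaussian vectors and the scalars $\epsilon_j$ are $O_\prec(N^{-1/2})$. Dropping these scalars changes each matrix entry in \eqref{eq:q1} and \eqref{eq:q2} by $O_\prec(N^{-1/2}\tr F_b)=O_\prec(\sqrt\eta\rho)$. As $NB\rho^2\le C$, each left side changes by $O_\prec(\sqrt\eta)$. It becomes
\[
\frac1N\sum_{\alpha,\beta}k_{\alpha\beta}\,\chi_\alpha\chi'_\beta,\qquad k_{\alpha\beta}=\sum_bf_b(\lambda_\alpha)\lambda_\beta^2f_b(\lambda_\beta).
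\]
In the three cases, the i.i.d.\ centered pairs $(\chi_\alpha,\chi_\alpha')$ are
\[
(g_\alpha^2-1,\;g_\alpha^2-1),\qquad (g_\alpha^2-1,\;(g_\alpha')^2-1),\qquad (g_\alpha g_\alpha',\;g_\alpha g_\alpha').
\]
Since $\sum_\alpha k_{\alpha\alpha}=N\theta$, the means are $2\theta$, $0$ and $\theta$. By \eqref{eq:grid} and \eqref{eq:counts}, $0\le k_{\alpha\beta}\le C$ and $\sum k_{\alpha\beta}\le CN^2\eta$. So the variance is at most $CN^{-2}\sum k_{\alpha\beta}^2\le C\eta$. Gaussian hypercontractivity for polynomials of degree four gives \eqref{eq:q1} and \eqref{eq:q2}.

By Lemma~\ref{lem:res}(c), both estimates remain true with $\hat F_b$ and $X\hat F_bX$ in place of $F_b$ and $X^2F_b$, with error $O_\prec(\psi)$. Thus $\Gamma_{il}=\theta/N+O_\prec(\psi/N)$ for $i\ne l$. Also $\Gamma_{ii}\prec\eta$, by Lemma~\ref{lem:res}(a) and \eqref{eq:grid}. Summing the errors along rows proves the claim about $\Gamma$.

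We have $\|\hat\Sigma-\Sigma\|\prec\sqrt{N/m}$, $(X^2)^\circ_{ll}\prec N^{-1/2}$ and $\tr X^2\ge1/C$. Therefore $\gamma_b\prec\eta$ and
\[
\gamma_b(X^2)_{ll}-\tr(X\hat F_bX)\prec\eta\big(\sqrt{N/m}+N^{-1/2}\big)\le2m^{-1/2}=2\psi\rho .
\]
So $x_l^\top(\hat F_b-\gamma_bI)x_l=(X\hat F_bX)^\circ_{ll}+O_\prec(\psi\rho)$, and the empirical version of \eqref{eq:q1} gives the formula for $x_l^\top H_ix_l$. Lastly, $(\hat F_b^\circ)_{ii}\prec\rho$ and \eqref{eq:grid} give $\|H_i\|\prec N\rho$. Hence $\|H_i\|_\F\prec N^{3/2}\rho=N\sqrt\eta$.
\end{proof}

\subsection{The leading eigenvector}
\begin{lemma}\label{lem:eig}
Let $h(x)=\theta^{-1/2}x\sum_bf_b(x)^2$. The matrix $A$ of step 3 satisfies
\[
\min_{\varsigma=\pm1}N^{-1/2}\|A-\varsigma h(X)\|_\F\prec\psi .
\]
\end{lemma}
\begin{proof}
Let $\E_2$ average over the second batch only. By \eqref{eq:unbiased} and Lemma~\ref{lem:over}, in operator norm,
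\[
\E_2K_i=\sum_l(x_l^\top H_ix_l)\,x_lx_l^\top=2\theta\,x_ix_i^\top+O_\prec(\psi).
\]
Define $\mathcal V:\R^N\to\R^{N\times N}$ by $\mathcal Ve_i=\Pi^{1/2}(x_ie_i^\top)$. Then $\E_2\mathcal M=2\theta\,\mathcal V\mathcal V^*+O_\prec(\psi)$ and $\mathcal V^*\mathcal V=\Gamma$. By Lemma~\ref{lem:over}, the restriction of $\mathcal V$ to $\mathbf 1^\perp$ has squared norm $O_\prec(\psi)$. So, with $v=\mathcal V\mathbf 1/\sqrt N=\Pi^{1/2}(X)/\sqrt N$,
\begin{equation}\label{eq:spike}
\E_2\mathcal M=2\theta\,vv^*+O_\prec(\psi),\qquad \|v\|_\F^2=\theta+O_\prec(\psi).
\end{equation}

To bound the noise, write $\mathcal M=(2c_4m)^{-1}\sum_j\mathcal M_j$, where $\mathcal M_j$ is built from the matrices $\mathrm{Re}[(\zeta_j^\top H_i\zeta_j)\zeta_j\zeta_j^\top]$ in place of $K_i$. The quadratic forms $\zeta_j^\top H_i\zeta_j$ are centered by \eqref{eq:unbiased}. Hence Hanson--Wright gives $\omega_j:=\max_i|\zeta_j^\top H_i\zeta_j|\prec N\sqrt\eta$. For $s\in\R^N$, let $\mathcal R_s(Z)=Z^\top s$, and put
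\[
\mathcal N_j=\Pi^{1/2}\big(\mathcal R_{s_j}^*\mathcal R_{s_j}+\mathcal R_{s_j'}^*\mathcal R_{s_j'}\big)\Pi^{1/2}.
\]
Comparing quadratic forms gives $-\omega_j\mathcal N_j\preceq\mathcal M_j\preceq\omega_j\mathcal N_j$. So $\mathcal M_j=\omega_j\mathcal N_j^{1/2}\mathcal K\mathcal N_j^{1/2}$ for a symmetric contraction $\mathcal K$, and
\[
\|\mathcal M_j\|\le\omega_j\|\mathcal N_j\|,\qquad \mathcal M_j^2\preceq\omega_j^2\|\mathcal N_j\|\,\mathcal N_j .
\]
We have $\|\E_2\mathcal N_j\|\le2\|\Sigma\|\|\Pi\|\le C$. The gain from the windows comes from the identity
\[
\mathcal R_s\Pi\mathcal R_s^*=\sum_b(s^\top\hat F_bs)\,\hat F_b .
\]
For a column $s$ of the second batch, $s^\top\hat F_bs\prec\Tr\hat F_b\prec N\eta$. By \eqref{eq:grid} it follows that $\|\mathcal N_j\|\prec N\eta$. Truncating $\omega_j$ and $\|\mathcal N_j\|$ and applying matrix Bernstein, we get
\[
\|\mathcal M-\E_2\mathcal M\|\prec N\sqrt\eta\,\Big(\sqrt{\frac{N\eta}m}+\frac{N\eta}m\Big)\le2\psi .
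\]
With \eqref{eq:spike}, the Davis--Kahan theorem gives $\|\hat v-\varsigma v/\sqrt\theta\|_\F\prec\psi$ for some sign $\varsigma$. Apply $\Pi^{1/2}$ and use Lemma~\ref{lem:res}(b).
\end{proof}

\subsection{Refinement and conclusion}\label{sec:refine}
\begin{lemma}\label{lem:ref}
Let Assumption~\ref{as:Y} hold. Fix $\Lambda$ and a real function $h$ with $\|X\|,\|h(X)\|\le C_1$ and $\beta:=\tr(Xh(X))\ge1/C_1$. Run step 4 from any $A$ determined by $X$ and the first two batches, and let $\E_3$ average over the third batch. With probability $1-o(1)$ over $O$,
\[
\frac1N\E_3\|\hat X-X\|_\F^2\le C\Big(\frac1N\|A-h(X)\|_\F^2+\|\hat\Sigma-\Sigma\|^2+\frac Nm+N^{-1/2}\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:haar} we may assume that the entries of $(X^2)^\circ$ and $(Xh(X))^\circ$ have modulus at most $N^{-1/4}$. Since $\tr X^2\ge\beta^2/C_1^2$, we have $|\hat\sigma-|x_i||\le C(\|\hat\Sigma-\Sigma\|+N^{-1/4})$. The distance from the rescaled $\tilde x_i$ to $x_i$ is at most
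\[
\big|\hat\sigma-|x_i|\big|+\min\big\{2|x_i|,\ 2\beta^{-3}|\tilde x_i-\beta^3x_i|\big\}.
\]
Let $\delta_i=|a_i-h(X)e_i|$. If $\delta_i>1$, the minimum is at most $C\delta_i$.

Otherwise $Xa_i=\beta e_i+w$, with $|w|\le C$ and $\max_l|w_l|\le C(\delta_i+N^{-1/4})$. By \eqref{eq:unbiased}, $\E_3\tilde x_i=\sum_l(Xa_i)_l^3\,x_l$, which is within $C(\delta_i+N^{-1/4})$ of $\beta^3x_i$. Also
\[
\E_3|\tilde x_i-\E_3\tilde x_i|^2\le Cm^{-1}\E_3\big[|\zeta^\top a_i|^6|\zeta|^2\big]\le CN/m .
\]
Sum the squared distances over $i$. Symmetrizing does not increase the distance to $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The function $h$ of Lemma~\ref{lem:eig} is bounded and has $\beta=\sqrt\theta$. Step 4 is odd in $A$, so we can apply Lemma~\ref{lem:ref} to $\varsigma A$. The resulting bound is $O_\prec(N^{-\eps})$, and Markov's inequality gives the claim for $\hat X$.

The function $\varphi(x)=x/(1+x^2)$ is odd and $1$-Lipschitz, so $\|\varphi(\hat X)-\varsigma\varphi(X)\|_\F\le\|\hat X-\varsigma X\|_\F$. With probability $1-o(1)$ we have $\|S\|^2\le CM$, and then $\|\hat Y-\varsigma\varphi(X)S\|_\F^2=o(NM)$. Given $X$, the columns of $\varphi(X)S-Y$ are i.i.d.\ and sub-Gaussian with covariance $(I+X^2)^{-1}$. Chebyshev's inequality completes the proof.
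\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:odd}]
Since $m\ge N$, we have $\|\hat\Sigma-\Sigma\|\le C\sqrt{N/m}$ with probability $1-o(1)$. On this event $\|A-h(X)\|\le C\sqrt{N/m}$ for $h(x)=\mathrm{sign}(\mu)x^{2r}$. Apply Lemma~\ref{lem:ref}.
\end{proof}

\section{Derivation of the lower bound}\label{sec:lower}
We may take $D=\lfloor N^{c\eps}\rfloor$. Put $L=2D$, so that $L\to\infty$, and $L\le N^{1/100}$ if $c$ is small. In this section $C$ is an absolute constant, and we reset $B=L^9$ and $k=\lfloor N/(2B)\rfloor$.

Revealing $X^2$ to the estimator would disclose the eigenvectors of a GOE matrix. We therefore first pass to a highly degenerate spectrum on which every polynomial of degree $D$ has the same risk.

\subsection{A degenerate spectrum with the same moments}
Call $\Lambda$ \emph{regular} if $\|\Lambda\|\le2+N^{-1/2}$ and its empirical law is within $N^{-9/10}$ of the semicircle law $\mu_{\rm sc}$ in Wasserstein-1 distance. By rigidity, a GOE spectrum is regular with probability $1-o(1)$.

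\begin{lemma}\label{lem:quad}
For large $N$ and every regular $\Lambda$, there is a diagonal $\Lambda'$ with $\Tr(\Lambda')^p=\Tr\Lambda^p$ for all $p\le L$, of the following form. It contains $k$ copies of each of $\epsilon_b+\mu_b$ and $\epsilon_b-\mu_b$ for $b\le B$, and $N-2Bk$ zeros. Moreover $|\mu_b|\le3$ and $|\epsilon_b|\le N^{-3/4}$.
\end{lemma}
\begin{proof}
Let $\phi_0,\dots,\phi_{L-1}$ be the orthonormal Chebyshev polynomials of $\mu_{\rm sc}$, and let $\Phi_n(x)=\int_0^x\phi_n$. For $|x|\le2+L^{-2}$ we have $|\Phi_n|\le C$, $|\phi_n|\le CL$ and $|\phi_n'|\le CL^3$. Let $\xi_1,\dots,\xi_{2B}$ be the midpoint quantiles of $\mu_{\rm sc}$. They form a symmetric set, and their empirical law is within $2/B$ of $\mu_{\rm sc}$. For $q\in\R^L$ with $|q|\le L^{-7}$, define
\[
\xi_j(q)=\xi_j+\sum_{l<L}q_l\phi_l(\xi_j),\qquad \Psi_n(q)=\frac1{2B}\sum_j\Phi_n(\xi_j(q)).
\]
The nodes move by at most $CL^{3/2}|q|\le CL^{-11/2}$. Hence
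\[
\partial_l\Psi_n(q)=\frac1{2B}\sum_j\phi_n(\xi_j(q))\phi_l(\xi_j)=\delta_{nl}+O(L^{-3/2}),
\]
and the Jacobian is within $1/2$ of the identity in operator norm. By the contraction principle, $\Psi$ has a $2$-Lipschitz inverse, and its image contains the ball of radius $L^{-7}/2$ around $\Psi(0)$.

Put $\tau_n^0=\int\Phi_n\,d\mu_{\rm sc}$ and $\tau_n=(2Bk)^{-1}\sum_\alpha\Phi_n(\lambda_\alpha)$. Then
\[
|\Psi(0)-\tau^0|\le CL^{3/2}/B=CL^{-15/2},\qquad |\tau-\tau^0|\le CL^{10}N^{-9/10}.
\]
So $\tau^0=\Psi(q^0)$ and $\tau=\Psi(q)$ for some $q^0$ and $q$. The substitution $q_l\mapsto(-1)^{l+1}q_l$ reflects the set of nodes. Since $\mu_{\rm sc}$ is even and $q^0$ is unique, the nodes $\xi_j(q^0)$ come in opposite pairs. Also $|\xi_j(q)-\xi_j(q^0)|\le CL^{12}N^{-9/10}\le N^{-3/4}$.

Let $\Lambda'$ consist of $k$ copies of each $\xi_j(q)$, completed by zeros. Since $\Phi_n(0)=0$, we have $\Tr\Phi_n(\Lambda')=\Tr\Phi_n(\Lambda)$ for all $n<L$. The $\Phi_n$ and the constants span the polynomials of degree at most $L$.
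\end{proof}

Let $U$ be an $N\times N$ orthogonal matrix, and split its first $2Bk$ columns into $N\times k$ blocks $U_b,U_b'$. With $V$ Haar in $O(k)$, set
\begin{equation}\label{eq:genie}
X=X_0+X_1,\quad X_0=\sum_b\mu_b\big(U_bV{U_b'}^\top+U_b'V^\top U_b^\top\big),\quad X_1=\sum_b\epsilon_b\big(U_bU_b^\top+U_b'{U_b'}^\top\big).
\end{equation}
This matrix has spectrum $\Lambda'$. If $U$ is Haar and independent of $V$, it has the law of $O\Lambda'O^\top$. We will reveal $U$ and keep only $V$ hidden. Note that $X_0^2$ and $X_1$ do not depend on $V$, and that $\|X_1\|\le N^{-3/4}$.

\subsection{Cumulants over the hidden rotation}
\begin{lemma}\label{lem:cum}
Fix $U$ in \eqref{eq:genie}. Let $t$ be $T_4$, or $X\Omega X$ for a fixed orthogonal $\Omega$, and let $p_0\in\{4,2\}$ be its order. Let $d\ge0$, and let $p_1,\dots,p_d\ge2$ be even with sum $n\le L$. Then
\[
\|\cum(t,T_{p_1},\dots,T_{p_d})\|_\F^2\le L^{C(n+1)}\,N^{2-p_0/2}\prod_{j=1}^dN^{-\max(p_j,4)/2}.
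\]
\end{lemma}
\begin{proof}
Draw $T_p$ as a vertex, carrying the summed index $i$, with $p$ legs. Each leg is a copy of $X$, with an inner end at the vertex and an outer end carrying a free index. Draw $X\Omega X$ in the same way, with $\Omega$ inserted on one leg.

Cumulants of order at least two ignore additive constants. So if $j\ge1$ and $p_j=2$, we may replace $T_2=X^2$ by $X_0X_1+X_1X_0$. Now expand every leg into the terms of \eqref{eq:genie}. This gives at most $(2B+1)^{n+4}$ terms. Consider one with $n_0$ legs containing $V$ and $n_1$ legs equal to $X_1$. We claim that its squared norm is at most
\begin{equation}\label{eq:claim}
L^{C(n+1)}N^{2-n_0/2-3n_1/2}.
\end{equation}
This proves the lemma, since each leg contributes at most $N^{-1/2}$ and each replaced $T_2$ contributes $N^{-2}$.

If some vertex has no $V$, then either $d\ge1$ and the cumulant vanishes, or $d=0$ and the squared norm is at most $N\|X_1\|^{2n_1}$. In all other cases we apply Lemma~\ref{lem:wg}, with the copies of $V$ grouped by vertex. There are at most $n_0^{n_0}$ pairs of pairings $(\sigma,\pi)$. Fix one, and let $\ell$ and $g$ be as in that lemma.

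\emph{The tensor attached to $(\sigma,\pi)$.} Deleting a copy of $V$ cuts its leg into an inner half and an outer half. The pairings join these halves by links. We call a link inner, outer or mixed according to the halves it joins. Let $u$ be the number of outer links. Each gives a matrix of bounded operator norm, hence of squared Frobenius norm at most $CN$.

The vertices and inner links form a graph with, say, $h$ connected components. Let $h_c$ of them be \emph{closed}, meaning that they have no mixed link and no $X_1$ leg. A closed component is a connected graph with even degrees. By \eqref{eq:MS}, its value has modulus at most $N$ times the product of the operator norms on its edges. For any other component, the squared Frobenius norm is the value of two copies glued along their free indices. This is again a connected graph with even degrees, so \eqref{eq:MS} applies to it. The whole tensor is the tensor product of these pieces. Its squared norm is therefore at most
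\begin{equation}\label{eq:net}
C^{n+1}N^{u+h+h_c}N^{-3n_1/2}.
\end{equation}

\emph{Counting components.} A block of $\sigma\vee\pi$ with $2r$ legs has equally many inner and outer links, say $u'$ of each, and $2(r-u')$ mixed links. Process the $\ell$ blocks one at a time, each time merging all components that the block meets. We start from $h$ clusters and end with $g$. A block meets at most $u'+2(r-u')=2r-u'$ components. Summing $2r-u'-1$ over the blocks gives
\[
h\le g+n_0-u-\ell .
\]
Next, follow the number of clusters made only of closed components. If $u'=r$, the block meets at most $r$ clusters, and this number drops by at most $r-1$. If $u'<r$, the block can meet such clusters only through its inner links, so the number drops by at most $u'\le r-1$. Thus
\[
h_c\le g+n_0/2-\ell .
\]
Together, $u+h+h_c\le2g+3n_0/2-2\ell$.

Since $k\ge N/(4B)$ and $g\le n_0\le n+4$, Lemma~\ref{lem:wg} gives
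\[
|w(\sigma,\pi)|^2\le L^{C(n+1)}N^{-2n_0+2\ell-2g+2}.
\]
Multiplying by \eqref{eq:net} and summing over $(\sigma,\pi)$ proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
Let $t$ be one of the two targets. Put $s_t=N^2$ for $t=X\otimes X$ and $s_t=N$ for $t=T_4$. For the GOE, $\E\|t\|_\F^2\asymp s_t$ and $\|t\|_\F^2/s_t$ is uniformly integrable. Indeed, $\|X\otimes X\|_\F^2=\|X\|_\F^4$ and $N(\tr X^2)^4\le\|T_4\|_\F^2\le N\|X\|^8$. It therefore suffices to prove, uniformly over regular $\Lambda$ and all $f$ of degree at most $D$, that
\begin{equation}\label{eq:goal}
\E\big[\|t\|_\F^2-\|t-f(S)\|_\F^2\ \big|\ \Lambda\big]\le o(s_t).
\end{equation}
The left side is a symmetric polynomial in $\lambda_1,\dots,\lambda_N$ of degree at most $L$. It thus depends only on the first $L$ power sums. By Lemma~\ref{lem:quad} we may replace $\Lambda$ by $\Lambda'$, use the representation \eqref{eq:genie}, and condition on $U$.

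Let $Z=\sqrt\kappa XY$, and let $\mathcal K_n(t)=\cum(t,Z,\dots,Z)$ with $n$ copies of $Z$. By \eqref{eq:SW}, it is enough to show that $\sum_{n\le D}\|\mathcal K_n(t)\|_\F^2=o(s_t)$ uniformly in $U$.

Given $V$, the columns of $Z$ are independent, with cumulant tensors $\kappa^{p/2}c_pT_p$. These vanish for odd $p$. For large $N$ and $p\le L$, sub-Gaussianity gives $\kappa^{p/2}|c_p|\le L^{Cp}$. By the law of total cumulance, $\mathcal K_n(t)$ is a sum over the at most $n^n$ partitions of the copies of $Z$ into blocks of even sizes $p_1,\dots,p_d$. Each term is
\[
\prod_j\kappa^{p_j/2}c_{p_j}\cdot\cum(t,T_{p_1},\dots,T_{p_d}),
\]
tensored with the indicator that the column indices agree within each block. This indicator has squared norm $M^d$. For every even $p\ge2$ we have $MN^{-\max(p,4)/2}\le N^{-\eps p/4}$. For the targets of Lemma~\ref{lem:cum} we conclude that
\begin{equation}\label{eq:Kn}
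\|\mathcal K_n(t)\|_\F^2\le L^{C(n+1)}N^{2-p_0/2}N^{-\eps n/4}.
\end{equation}
Choose $c$ so small that $L^{2C}\le N^{\eps/8}$ for large $N$. For $t=T_4$, summing \eqref{eq:Kn} over $n\ge0$ gives $L^C+o(1)=o(N)$.

For $t=X\otimes X$, average over a Haar matrix $\Omega$. Its entries are uncorrelated with variance $1/N$, so
\[
\|\mathcal K_n(X\otimes X)\|_\F^2=N\,\E_\Omega\|\mathcal K_n(X\Omega X)\|_\F^2 .
\]
By \eqref{eq:Kn}, the terms with $n\ge1$ sum to $o(N^2)$. For $n=0$, let $\tilde X$ be built from an independent copy $\tilde V$ of $V$. Then
\[
\|\E\,X\otimes X\|_\F^2=\E(\Tr X\tilde X)^2=\E\Big(2\sum_b\mu_b^2\,\Tr(V^\top\tilde V)+\|X_1\|_\F^2\Big)^2\le CB^2=o(N^2).
\]
This proves \eqref{eq:goal} and the theorem.\qed

\appendix
\section{Haar integrals and matrix lemmas}
\subsection{Cumulants of Haar entries}
For a pairing $\sigma$ of $\{1,\dots,n\}$, let $\delta_\sigma(a)$ be the indicator that the indices $a_l$ agree on each pair. The join of partitions is written $\vee$. The next lemma is a quantitative form of the path expansion in \cite{CSn}.

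\begin{lemma}\label{lem:wg}
Let $\mathcal I=\{I_0,\dots,I_d\}$ be a partition of $\{1,\dots,n\}$, and let $V$ be Haar in $O(k)$ with $k\ge4n^2$. Then
\[
\cum\Big(\prod_{l\in I_0}V_{a_lb_l},\dots,\prod_{l\in I_d}V_{a_lb_l}\Big)=\sum_{\sigma,\pi}w(\sigma,\pi)\,\delta_\sigma(a)\,\delta_\pi(b),
\]
where the sum is over pairings and is empty for odd $n$. If $\sigma\vee\pi$ has $\ell$ blocks and $\sigma\vee\pi\vee\mathcal I$ has $g$ blocks, then
\[
|w(\sigma,\pi)|\le2k^{-n/2}(2n^2/k)^{n/2-\ell+g-1}.
\]
\end{lemma}
\begin{proof}
Put $\mathrm{dist}(\sigma,\pi)=n/2-\ell$. A pairing at distance $j$ from $\sigma$ is reached by $j$ switches of two pairs, so there are at most $n^{2j}$ of them. A path is a sequence of pairings in which consecutive terms differ. Its length is the sum of the distances between consecutive terms. At most $(2n^2)^j$ paths of length $j$ start at $\sigma$.

The Weingarten formula \cite{CSn} states that $\E\prod_lV_{a_lb_l}=\sum_{\sigma,\pi}\mathcal G^{-1}(\sigma,\pi)\delta_\sigma(a)\delta_\pi(b)$, where $\mathcal G(\sigma,\pi)=k^{n/2-\mathrm{dist}(\sigma,\pi)}$. By the Neumann series, $\mathcal G^{-1}(\sigma,\pi)$ is an absolutely convergent sum over paths from $\sigma$ to $\pi$. A path with $r$ steps and length $j$ has weight $(-1)^rk^{-n/2-j}$.

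Let $\mathcal P$ be a partition coarser than $\mathcal I$. The restriction of $\mathcal G$ to the pairings that refine $\mathcal P$ is the tensor product of the corresponding matrices for the blocks of $\mathcal P$. So the product of the moments over these blocks is given by the same expansion, restricted to paths whose pairings all refine $\mathcal P$. By M\"obius inversion, the cumulant keeps exactly the paths whose pairings, together with $\mathcal I$, connect $\{1,\dots,n\}$.

Take such a path of length $j$, and let $\mathcal J$ be the join of its pairings. Each step lowers the number of blocks of the running join by at most its distance, so $\mathcal J$ has at least $n/2-j$ blocks. On the other hand, $\mathcal J$ arises from $\sigma\vee\pi$ by at least $g-1$ mergers, so it has at most $\ell-g+1$ blocks. Hence $j\ge n/2-\ell+g-1$. Summing the geometric series gives the bound.
\end{proof}

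\subsection{Matrix analysis tools}\label{app:tools}
\paragraph{Concentration \cite{Ver}.} Let $\xi$ have independent, centered, uniformly sub-Gaussian coordinates. The Hanson--Wright inequality gives $\xi^\top A\xi-\E\,\xi^\top A\xi\prec\|A\|_\F$ for deterministic $A$. For $m\ge N$ independent copies of a bounded linear image of $\xi$ in $\R^N$, the sample covariance is within $C\sqrt{N/m}$ of its mean in operator norm, with probability at least $1-2e^{-N}$.

Let $Z_1,\dots,Z_m$ be i.i.d.\ symmetric matrices of dimension $N^{O(1)}$, with $\|Z_j\|\le a$ and $\|\E Z_j^2\|\le\sigma^2$. The matrix Bernstein inequality gives $\|m^{-1}\sum_jZ_j-\E Z_1\|\prec\sigma/\sqrt m+a/m$.

\paragraph{Rigidity \cite{EYY}.} The ordered eigenvalues of a GOE matrix and the corresponding quantiles $\bar\lambda_\alpha$ of $\mu_{\rm sc}$ satisfy $|\lambda_\alpha-\bar\lambda_\alpha|\prec N^{-2/3}\min(\alpha,N+1-\alpha)^{-1/3}$. In particular $\sum_\alpha|\lambda_\alpha-\bar\lambda_\alpha|\prec1$.

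\paragraph{Graph sums \cite{MS}.} Consider a connected multigraph, possibly with loops, with no cut edge. A connected multigraph with even degrees is an example. Orient each edge $e$ from $e^-$ to $e^+$ and attach to it an $N\times N$ matrix $A_e$. Then
\begin{equation}\label{eq:MS}
\Big|\sum_{i:\,\text{vertices}\to\{1,\dots,N\}}\ \prod_e(A_e)_{i(e^-)\,i(e^+)}\Big|\le N\prod_e\|A_e\| .
\end{equation}

\paragraph{Low-degree correlation \cite[Theorem 2.2]{SW}.} Let $(t,Z)$ have finite moments of all orders, and let $W$ be an independent standard Gaussian array. For every $f$ of degree at most $D$,
\begin{equation}\label{eq:SW}
\E\|t\|_\F^2-\E\|t-f(Z+W)\|_\F^2\le\sum_{n=0}^D\frac1{n!}\,\big\|\cum(t,\underbrace{Z,\dots,Z}_{n})\big\|_\F^2 .
\end{equation}
The cited theorem treats scalar functions of $Z$. To obtain \eqref{eq:SW}, apply it to each entry of $\E[t\mid Z]$ and sum.

\end{document}
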